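# Steering Federated SAM Along Interpolating Minimizers: Target Descent by Orthogonal Corrections and a Sharp Per-Example Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-aware variants of sharpness-aware minimization (SAM) put information about the evaluation distribution into the perturbation and descend the unweighted training loss. `FalOTS` does this through a correction orthogonal to the gradient, but its target-risk guarantee covers a single step. We study what such corrections can achieve over a whole training phase. Our setting is full-participation federated training near a smooth manifold of interpolating models, with small learning rate and radius.

For per-example perturbations, we prove that the limiting trajectories are exactly the solutions of an explicit control system. This yields a sharp threshold: training can be held at a nondegenerate minimizer if the correction budget exceeds an explicit number, and no rule can stay near it if the budget is smaller. Using the exact target gradient as the per-example correction leaves the limiting trajectory of SAM unchanged.

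We then construct a Hessian-based correction for any batch size. Under nondegeneracy and compactness conditions, and above a finite budget, it drives a smooth target risk to near-stationarity on the manifold. We verify nondegeneracy for deep networks under explicit rank conditions. For two-layer networks wider than the sample size, with analytic increasing activation and suitable data, a large enough budget moves training between any two interpolants with full-rank hidden features.

## 1 Introduction

A federated model is often evaluated under a class distribution that differs from that of its labeled data. Loss reweighting is the standard remedy, but it can have little effect once the model fits every example (Byrd & Lipton, 2019; Zhai et al., 2023). All positive weights then give the same minimizers, and target performance depends on which minimizer the optimizer selects. SAM (Foret et al., 2021) influences this selection, which has motivated methods that make its perturbation aware of the target.

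`FalOTS` (Anonymous, 2026) is a particularly conservative method of this kind. It keeps the SAM perturbation, adds a correction orthogonal to the training gradient, and leaves the descent loss unchanged. Its analysis compares target risks after one step and proves training-loss stationarity bounds that hold for every bounded perturbation. Neither result says whether the correction can change the learned model by an amount that survives as the radius shrinks. We ask which minimizers an orthogonal correction can select, and how the correction should be chosen.

The answer comes from curvature. Near interpolation, SAM keeps crossing the manifold of minimizers, so residuals keep changing sign. An orthogonal displacement tilts the gradient along the manifold. If the displacement flips together with the residual, these tilts accumulate; if it ignores the sign, they cancel.

Our contributions, all for smooth interpolation problems with small learning rate and radius, are the following.

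1. For per-example perturbations, we characterize the limiting dynamics of **all** orthogonal corrections and derive a sharp budget threshold (Sec. 4). We also show that the direct target-gradient correction has no limiting effect (Sec. 2).
2. We construct a correction for any batch size (Sec. 3). On compact nondegenerate sublevel sets and above a finite budget, it finds near-stationary points of the target risk on the manifold (Sec. 4). In the per-example case, it attains the largest possible rate of decrease.
3. We bound the per-example threshold for every smooth model with an output bias, and we verify nondegeneracy for deep networks under rank conditions. For a class of wide two-layer networks, we prove global reachability among full-rank interpolants (Sec. 5).

Complete proofs are in Appx. A.

## 2 Revisiting Orthogonal Corrections

### 2.1 Preliminaries

**Interpolating models.** There are $n$ examples and a parameter $\theta\in\mathbb R^d$, with $d>n$. Example $i$ has loss $\ell_i=r_i^2/2$ for a smooth scalar residual $r_i$. For a predictor $f_i(\theta)$, we take $r_i=\psi_i(f_i)$ with $\psi_i'>0$. This covers squared loss and, up to a constant, label-smoothed logistic loss. Define

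$$\Gamma=\{x:\ r_i(x)=0\ \text{for all } i,\ \ \nabla r_1(x),\dots,\nabla r_n(x)\ \text{linearly independent}\}.$$

This is a smooth manifold. We write $P(x)$ for its tangent projector, $\nabla_\Gamma=P\nabla$, and $\pi$ for the nearest-point projection, which is smooth near compact subsets of $\Gamma$.

For a batch $B$, let $\ell_B$ be its mean loss and $Z_B(\theta)=\operatorname{span}\{\nabla r_i(\theta):i\in B\}$. Let $\Pi_B$ project onto $Z_B^\perp$. We abbreviate $\Pi_i=\Pi_{\{i\}}$ and set $\nu_i=\nabla r_i/\|\nabla r_i\|$.

The *target risk* $F$ is any smooth function, such as a held-out risk weighted by the target class prior.

**Federated protocol.** Clients hold disjoint data and have weights $q_k>0$ summing to one. In round $t$, every client starts from $\theta^t$ and runs $E$ epochs. Each epoch partitions its data, in any order, into batches from a fixed family $\mathcal B$.

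We index the local steps of a round by $a$. Step $a$ has iterate $\theta_a$, batch $B_a$, and its client's weight $q_a$. The update is

$$\theta_a^+=\theta_a-\eta\nabla\ell_{B_a}(\theta_a+\rho e_a),\qquad e_a=\hat g_a+u_a,\qquad u_a\perp\hat g_a,\quad \|u_a\|\le\kappa. \tag{1}$$

Here $\hat g_a$ is the normalized gradient of $\ell_{B_a}$ at $\theta_a$. If that gradient vanishes, $\hat g_a$ is any unit vector in $Z_{B_a}(\theta_a)$. The correction $u_a$ may depend on the entire history. Server averaging gives

$$\theta^{t+1}=\theta^t-\eta\sum_a q_a\nabla\ell_{B_a}(\theta_a+\rho e_a). \tag{2}$$

`FedSAM` (Qu et al., 2022) has budget $\kappa=0$, and `FalOTS` has $\kappa=1$. We say *per-example* when all batches are singletons. In that case, put $\omega_i=Eq_k$ for the client $k$ holding example $i$, and

$$S=\tfrac12\sum_i\omega_i\|\nabla r_i\|^2.$$

On $\Gamma$, this is half the Hessian trace of $\sum_i\omega_i\ell_i$.

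**Conventions.** Set

$$h=\eta\rho^2,\qquad x_t=\pi(\theta^t),\qquad y_t=\theta^t-x_t.$$

A run is *in the tube* when $\|y_t\|\le M\eta\rho$, for a fixed large $M$. The training loss is then $O(\eta^2\rho^2)$. Lemma 2 shows that nearby runs enter the tube.

Constants, and the meaning of "small," depend on the problem, $\kappa$, and the compact sets and horizons involved. They do not depend on $\eta$, $\rho$, the batch order, or the chosen admissible corrections.

### 2.2 Limitations of Direct Target-Gradient Corrections

The idealized form of `FalOTS` uses the exact target gradient:

$$u_a=\kappa\,\Pi_i\nabla F/\|\Pi_i\nabla F\|.$$

This is a smooth function of $\theta_a$ near points where $\nabla_\Gamma F\neq0$. It therefore falls under the following result.

**Proposition 1 (Sign-blind corrections have no limiting effect).** *Consider per-example corrections $u_a=U_i(\theta_a)$, with fixed maps $U_i$ that are Lipschitz near a compact $\mathcal K\subset\Gamma$. Suppose a run starts in the tube and $x_t\in\mathcal K$ for $t\le T/h$. For small $\eta,\rho$,*

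$$\max_{t\le T/h}\|\theta^t-x(th)\|\le C(\eta+\rho),\qquad\text{where } \dot x=-\nabla_\Gamma S(x),\quad x(0)=x_0 .$$

**Motivation.** This is the same flow as for $u_a=0$. Exact knowledge of the target gradient is therefore insufficient. We need to identify the part of a perturbation that accumulates.

## 3 Methodology

### 3.1 Drift Along the Manifold

For a batch $B$ and direction $e$, define

$$G_B(\theta;e)=\frac1{|B|}\sum_{i\in B}\langle\nabla r_i(\theta),e\rangle\,\nabla^2r_i(\theta)\,e .$$

**Lemma 2 (Attraction and drift).** *Fix a compact $\mathcal K\subset\Gamma$. There is $c>0$ such that, for every sufficiently large $M$ and small $\eta,\rho$, the following hold for any corrections. Suppose $x_t\in\mathcal K$ and $\|y_t\|\le c$, and write $\lambda_t=\|y_t\|+\rho$.*

1. *$\|y_{t+1}\|\le\max\{\|y_t\|-c\eta\lambda_t,\ M\eta\rho\}$ and $\|x_{t+1}-x_t\|\le C\eta\lambda_t^2$.*
2. *In the tube, every local iterate satisfies $\theta_a=x_t+O(\eta\rho)$, and*

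$$x_{t+1}=x_t-h\sum_a q_aP(x_t)G_{B_a}(x_t;e_a)+O\big(h(\eta+\rho)\big). \tag{3}$$

Until the run enters the tube, $\lambda_t$ contracts by a factor $1-c\eta$ per round. Since $\lambda_t\ge\rho$, entry takes $O(\eta^{-1}\log(1/\rho))$ rounds and moves $x_t$ by $O(\lambda_0^2)$. Afterwards, any correction needs order $1/h$ rounds to move a fixed distance.

### 3.2 The Steering Correction

The server broadcasts a vector $\hat p_t$ with

$$\|\hat p_t-\nabla_\Gamma F(x_t)\|\le\delta .$$

Let $Q_B(\theta,p;e)=\langle p,G_B(\theta;e)\rangle$. Each client chooses

$$u_a\in\operatorname*{arg\,max}_{u\perp\hat g_a,\ \|u\|\le\kappa}Q_{B_a}(\theta_a,\hat p_t;\hat g_a+u). \tag{4}$$

This is a trust-region problem whose quadratic form has rank at most $2|B_a|$. For $B_a=\{i\}$, its solution is

$$u_a=\kappa\,\frac{\Pi_i\nabla^2\ell_i(\theta_a)\hat p_t}{\|\Pi_i\nabla^2\ell_i(\theta_a)\hat p_t\|}$$

whenever the denominator is nonzero. This is the `FalOTS` projection applied to a Hessian–vector product. It carries the required sign because $\Pi_i\nabla^2\ell_i=r_i\Pi_i\nabla^2r_i$.

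The broadcast is inexpensive. Let $J$ be the Jacobian of $r=(r_i)_i$ at $\theta^t$. Start from $p=\nabla F(\theta^t)$ and iterate $p\leftarrow p-\gamma J^\top Jp$ with a small fixed $\gamma$. This converges linearly to the projection onto $\ker J$, and clients compute their own terms of $J^\top Jp$. In the tube, $O(\log(1/\rho))$ iterations give $\delta=O(\rho)$. By Eq. 3, that accuracy persists for $1/\rho$ rounds.

### 3.3 The Steering Margin

Define

$$m_\kappa(x)=\min\ \sum_a q_a\max_{u\perp\hat g_a,\ \|u\|\le\kappa}Q_{B_a}(x,p;\hat g_a+u).$$

The minimum is over unit tangent vectors $p$, batch schedules, and unit vectors $\hat g_a\in Z_{B_a}(x)$. All these sets are compact and vary continuously with $x$. Hence $m_\kappa$ is continuous, and the *steerable set* $\Gamma_\kappa=\{m_\kappa>0\}$ is open in $\Gamma$.

We call $x\in\Gamma$ **nondegenerate** if, for each nonzero tangent vector $p$, some example $i$ satisfies

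$$\nabla^2r_i(x)p\notin Z_B(x)\qquad\text{for every }B\in\mathcal B\text{ containing }i.$$

In words, every motion along $\Gamma$ turns some gradient out of its batch's span.

For per-example perturbations, define the seminorm and threshold

$$N_x(p)=\sum_i\omega_i\|\nabla r_i\|\,\|\Pi_i\nabla^2r_i\,p\|,$$

$$\kappa^*(x)=\inf\big\{\kappa\ge0:\ |\langle\nabla_\Gamma S(x),p\rangle|\le\kappa N_x(p)\ \text{for all tangent }p\big\},$$

with $\inf\emptyset=\infty$.

**Proposition 3 (Positivity of the margin).**

1. *For per-example perturbations, $\Gamma_\kappa=\{x:\ x\text{ is nondegenerate and }\kappa^*(x)<\kappa\}$.*
2. *For any batch family and any compact set of nondegenerate points, $m_\kappa\ge c\sqrt{\kappa^2-1}-C$ on that set for all $\kappa\ge1$. The constants $c>0$ and $C$ are independent of $\kappa$.*

## 4 Long-Run Analysis

We first describe everything that per-example corrections can do. Let $A_i=\|\nabla r_i\|P\nabla^2r_i\Pi_i$, and consider the system on $\Gamma$

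$$\dot x=V(x,v):=-\nabla_\Gamma S(x)-\sum_i\omega_iA_i(x)v_i,\qquad\|v_i\|\le\kappa, \tag{5}$$

with measurable controls $v_i$.

**Theorem 4 (Exact per-example dynamics).** *Fix a horizon $T$. For per-example perturbations and small $\eta,\rho$, the following hold.*

1. *Every run that starts in the tube and keeps $x_t$ in a fixed compact $\mathcal K\subset\Gamma$ for $t\le T/h$ satisfies*
$$\max_{t\le T/h}\|\theta^t-x(th)\|\le C(\eta+\rho)$$
*for some solution of Eq. 5.*
2. *For every solution of Eq. 5 on $[0,T]$ and every start in the tube with $x_0=x(0)$, some corrections achieve this bound.*

Thus the available velocities form a sum of ellipsoids centered at the SAM drift. With $p=\nabla_\Gamma F(x)$, the largest possible rate of decrease of $F$ is

$$\langle\nabla_\Gamma S,p\rangle+\kappa N_x(p).$$

Eq. 4 with $\delta=0$ attains this rate in the limit. The next result holds for every batch size.

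**Theorem 5 (Target descent).** *Let $\mathcal O\subset\Gamma$ be open, and suppose $\mathcal K=\{x\in\mathcal O:F(x)\le F_1\}$ is a compact subset of $\Gamma_\kappa$. Assume $\nabla_\Gamma F\ne0$ on $\mathcal K\cap\{F=F_1\}$. Put $\mu=\min_{\mathcal K}m_\kappa$ and $F_*=\min_{\mathcal K}F$.*

*Start in the tube with $x_0\in\mathcal K$ and use Eq. 4. For small $\eta,\rho,\delta$, the run remains in the tube with $x_t\in\mathcal K$, and for every $R\ge1$,*

$$\frac1R\sum_{t<R}\|\nabla_\Gamma F(x_t)\|\le\frac{2(F(x_0)-F_*)}{\mu hR}+C(\delta+h).$$

*If also $\|\nabla_\Gamma F\|^2\ge\alpha(F-F_*)$ on $\mathcal K$ for some $\alpha>0$, then*

$$F(x_t)-F_*\le C(\delta+h)^2\qquad\text{for all }t\ge C/h.$$

The sharpness penalty leaves no bias in this limit, although every step contains the full SAM perturbation. The reason is that Eq. 4 does not weaken when the target gradient becomes small.

**Theorem 6 (Attainable minimizers and the sharp threshold).** *The following hold for small $\eta,\rho$.*

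1. *For any batch family, let $x,x'$ lie in the same connected component of $\Gamma_\kappa$. From every $\theta^0$ in a fixed neighborhood of $x$, some corrections achieve $\|\theta^t-x'\|\le C\eta\rho$ for all $t\ge C/h$.*
2. *For per-example perturbations, suppose $\kappa<\kappa^*(x)$. There is a fixed ball around $x$ in $\mathbb R^d$ in which no run remains for $C/h$ consecutive rounds, whatever its corrections.*

Taking $x'=x$ shows that $\kappa^*(x)$ is the exact budget threshold for holding a nondegenerate minimizer. For example, if $r(a,b)=ab-1$, then $\kappa^*=|a^2-b^2|/2$. With the `FalOTS` budget $\kappa=1$, training can be held where $\sqrt2-1<a/b<\sqrt2+1$, and nowhere outside the closure of this range.

Every positive budget can improve on per-example SAM. Let $x$ be a nondegenerate critical point of $S|_\Gamma$ with $\nabla_\Gamma F(x)\neq0$. Then $\kappa^*(x)=0$, so $x\in\Gamma_\kappa$. Its component contains a point of strictly smaller target risk, which Theorem 6 reaches and holds. This improvement is independent of $\eta$ and $\rho$.

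Class reweighting cannot always reproduce it. Any class-weighted batch gradient lies in $Z_B$, so its drift in Eq. 3 lies in the span of the vectors $P\nabla^2r_i\nabla r_j$. For $r_i=(\|\theta_i\|^2-1)/2$ on disjoint blocks $\theta_i\in\mathbb R^2$, all these vectors vanish. Yet every point of $\Gamma$ is nondegenerate and has $\kappa^*=0$.

## 5 Application to Neural Networks

A fully connected network of depth $\Lambda\ge2$ on inputs $\xi_i$ is given by

$$\phi_i^0=\xi_i,\qquad z_i^l=W^l\phi_i^{l-1}+b^l,\qquad \phi_i^l=\sigma(z_i^l),\qquad f_i=z_i^\Lambda\in\mathbb R.$$

We assume $\sigma$ is smooth with $\sigma'>0$, as for tanh or softplus. Write $\beta_i^l=\partial f_i/\partial z_i^l$, and consider three conditions:

- **(N1)** Every $\beta_i^l$ is nonzero.
- **(N2)** For $0\le l\le\Lambda-2$, the vectors $\phi_1^l,\dots,\phi_n^l$ affinely span their layer.
- **(N3)** The inputs within each batch are affinely independent.

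**Theorem 7 (Steerability of networks).**

1. *For any smooth model with a trainable output bias, $f_i(\theta',b)=\tilde f_i(\theta')+b$, every $x\in\Gamma$ satisfies*
$$\kappa^*(x)\le\max_i\|\nabla\tilde f_i(x)\|.$$
2. *For the fully connected network, every $x\in\Gamma$ satisfying (N1)–(N3) is nondegenerate.*
3. *Let $\Lambda=2$, let $\sigma$ be analytic, and let the width be at least $n+1$. Assume that the inputs affinely span the input space, that (N3) holds, and that the interpolated values are not all equal. Let $x,x'$ be interpolants whose hidden feature matrices have rank $n$. For all sufficiently large $\kappa$, they lie in the same component of $\Gamma_\kappa$.*

Under part 3, Theorem 6 lets training settle at any prescribed full-rank interpolant. This includes one whose target risk is arbitrarily close to the infimum over all such interpolants. Throughout, every descent step uses only the unweighted training loss.

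## 6 Related Work

**Implicit bias near minimizers.** Wen et al. (2023) showed that centralized per-example SAM follows the gradient flow of the Hessian trace on the time scale $1/(\eta\rho^2)$. Theorem 4 at $\kappa=0$ is a federated, epoch-based counterpart of their result. Bartlett et al. (2023) described SAM's oscillation and drift. Our separation of normal and tangential motion follows this literature, including Li et al. (2022), Gu et al. (2023), and Shalova et al. (2024). Those works identify the dynamics of a specified update or noise law. We characterize the set of dynamics available to a class of updates.

**Designed perturbations.** `ImbSAM` (Zhou et al., 2023) builds perturbations from tail classes. `Eigen-SAM` (Luo et al., 2024) adds the orthogonal component of a top Hessian eigenvector, with a gradient-dependent sign, to reduce sharpness. It is the closest algorithmic precedent besides `FalOTS`. Our per-example rule maximizes the one-step criterion of Anonymous (2026) after replacing the target gradient by its tangential projection. Tahmasebi et al. (2024) realize general functions of the Hessian as regularizers by modifying the objective. Our targets need not be functions of the Hessian, and the objective stays fixed.

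**Steering and connectivity.** A second objective can also be optimized by adding its projected gradient directly to the parameter update (Hsieh et al., 2024; Huang et al., 2026). Eq. 1 excludes that option. Obtaining net motion from correlated oscillations is a classical idea in control (Meerkov, 1980; Dürr et al., 2013). The path in Theorem 7(3) adapts known connectivity arguments for wide networks (Nguyen, 2019; Venturi et al., 2019).

## 7 Conclusion

Near nondegenerate interpolating models, a correction that is neutral to first order can determine which minimizer federated SAM selects. For per-example perturbations, we identified the attainable dynamics, the steepest correction, and the exact budget threshold. For larger batches, we proved that a finite budget suffices on compact nondegenerate regions. The exact threshold for larger batches remains open.

## Appendix A Complete Proofs

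Derivatives and projectors without an argument are evaluated at the current base point on $\Gamma$.

### A.1 Proof of Lemma 2

Write $x=x_t$, $y=y_t$, $\lambda=\lambda_t$, and $H_B=|B|^{-1}\sum_{i\in B}\nabla r_i\nabla r_i^\top$. Near $x$,

$$\nabla\ell_B(\theta)=H_B(\theta-x)+O(\|\theta-x\|^2).$$

A round has a bounded number of steps. Induction therefore gives $\theta_a-\theta^t=O(\eta\lambda)$ and $\Delta\theta:=\theta^{t+1}-\theta^t=O(\eta\lambda)$. For $B=B_a$, it follows that

$$g_a:=\nabla\ell_B(\theta_a)=H_By+O(\eta\lambda+\|y\|^2),$$

$$\nabla\ell_B(\theta_a+\rho e_a)=H_B(y+\rho e_a)+O(\eta\lambda+\lambda^2).$$

*Part 1.* Orthogonality gives $\langle g_a,e_a\rangle=\|g_a\|$. Thus $\langle H_By,e_a\rangle\ge\|H_By\|-C(\eta\lambda+\|y\|^2)$, and

$$\langle y,\nabla\ell_B(\theta_a+\rho e_a)\rangle\ge\langle y,H_By\rangle+\rho\|H_By\|-C\eta\lambda^2-C\lambda^2\|y\|.$$

The vector $y$ lies in the span of the independent vectors $\nabla r_i$, and every example is visited. Hence, for some $c_1>0$,

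$$\sum_aq_a\langle y,H_{B_a}y\rangle\ge c_1\|y\|^2,\qquad\sum_aq_a\|H_{B_a}y\|\ge c_1\|y\|.$$

For small $\lambda$, expanding the square in Eq. 2 yields

$$\|y_{t+1}\|^2\le\|\theta^{t+1}-x\|^2\le\|y\|^2-c_1\eta\lambda\|y\|+C_1\eta^2\lambda^2.$$

If $\|y\|\ge(2C_1/c_1)\eta\lambda$, this implies $\|y_{t+1}\|\le\|y\|-c_1\eta\lambda/4$. Otherwise $\|y\|=O(\eta\rho)$ for small $\eta$, so $\|y_{t+1}\|\le\|y\|+\|\Delta\theta\|\le M\eta\rho$ for large $M$.

Since $PH_B=0$, we have $P\Delta\theta=O(\eta\lambda^2)$. Also, $D\pi(\theta^t)=P+O(\|y\|)$. Taylor expansion of $\pi$ gives $x_{t+1}-x_t=O(\eta\lambda^2)$.

*Part 2.* In the tube, $\theta_a-x=O(\eta\rho)$. At $z=\theta_a+\rho e_a$,

$$r_i(z)=\rho\langle\nabla r_i,e_a\rangle+O(\rho(\eta+\rho)),\qquad P\nabla r_i(z)=\rho P\nabla^2r_i\,e_a+O(\rho(\eta+\rho)).$$

Multiplying and averaging over the batch gives

$$P\nabla\ell_B(z)=\rho^2PG_B(x;e_a)+O(\rho^2(\eta+\rho)).$$

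Finally, $Py=0$ and $\pi(\theta^{t+1})=x+P(\theta^{t+1}-x)+O(\eta^2\rho^2)$. Substituting Eq. 2 proves Eq. 3. ∎

### A.2 Proof of Theorem 4

For $B_a=\{i\}$, write $\hat g_a=s_a\nu_i(\theta_a)$ with $s_a\in\{\pm1\}$. In the tube, $\nu_i(\theta_a)=\nu_i(x_t)+O(\eta\rho)$, and so $u_a=\Pi_i(x_t)u_a+O(\eta\rho)$. Therefore

$$PG_{\{i\}}(x_t;e_a)=P\nabla^2r_i\nabla r_i+A_i\,s_au_a+O(\eta\rho).$$

Let $v_{i,t}$ be the mean of $s_au_a$ over the $E$ visits to example $i$. Then $\|v_{i,t}\|\le\kappa$, and Eq. 3 becomes

$$x_{t+1}=x_t+hV(x_t,v_t)+O(h(\eta+\rho)). \tag{6}$$

Extend $V$ to $\mathbb R^d$ by composing with $\pi$ and multiplying by a compactly supported cutoff equal to one near $\mathcal K$. The extension is bounded, Lipschitz in $x$, affine in $v$, and tangent to $\Gamma$. Its solutions satisfy

$$x((t+1)h)=x(th)+hV(x(th),\bar v_t)+O(h^2),$$

where $\bar v_t$ is the mean control on $[th,(t+1)h]$.

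Suppose that $V(x_t,v_t)=V(x_t,\bar v_t)+O(\eta\rho)$. The error $\varepsilon_t=\|x_t-x(th)\|$ then obeys

$$\varepsilon_{t+1}\le(1+Ch)\varepsilon_t+Ch(\eta+\rho).$$

Since $\varepsilon_0=0$, we obtain $\varepsilon_t\le C(\eta+\rho)$ for $t\le T/h$.

For part 1, use the piecewise constant control $v_t$. The error bound keeps the solution where the cutoff equals one, so it solves Eq. 5.

For part 2, let $\mathcal K$ be a compact neighborhood of the given curve in $\Gamma$, and choose $u_a=s_a\Pi_i(\theta_a)\bar v_{i,t}$. This correction is feasible. Since $A_i\Pi_i=A_i$, it satisfies the supposition above. The error bound keeps $x_t\in\mathcal K$ by induction.

In both parts, $\|\theta^t-x_t\|\le M\eta\rho$ completes the proof. ∎

### A.3 Proof of Proposition 1

Let $\bar s_{i,t}$ be the mean of $s_a$ over the visits to example $i$. Then $v_{i,t}=\bar s_{i,t}U_i(x_t)+O(\eta\rho)$. The expansions in Appx. A.1 also give

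$$\theta^{t+1}-\theta^t=-\eta\rho\sum_i\omega_i\bar s_{i,t}\|\nabla r_i\|\nabla r_i+O(\eta\rho(\eta+\rho)).$$

The vectors $b_t=r(\theta^t)/(\eta\rho)$ are bounded in the tube. With $J$ the Jacobian of $r$ at $x_t$,

$$b_t-b_{t+1}=JJ^\top\operatorname{diag}(\omega_i\|\nabla r_i\|)\,\bar s_t+O(\eta+\rho).$$

The matrix multiplying $\bar s_t$ has a smooth inverse. Hence there is a Lipschitz matrix function $\Psi$ such that

$$\sum_i\omega_iA_iv_{i,t}=\Psi(x_t)(b_t-b_{t+1})+O(\eta+\rho).$$

Because $x_{t+1}-x_t=O(h)$, summation by parts gives $\sum_{t<R}\Psi(x_t)(b_t-b_{t+1})=O(1)$ for $R\le T/h$. Summing Eq. 6 yields

$$x_R=x_0-h\sum_{t<R}\nabla_\Gamma S(x_t)+O(\eta+\rho).$$

The discrete Gronwall inequality, with the extension from Appx. A.2, proves the claim. ∎

### A.4 Proof of Proposition 3

*Part 1.* For $\hat g=s\nu_i$ and $u\perp\nu_i$,

$$Q_{\{i\}}(x,p;\hat g+u)=\langle\nabla r_i,\nabla^2r_i\,p\rangle+s\|\nabla r_i\|\langle\Pi_i\nabla^2r_i\,p,u\rangle.$$

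Maximizing over $u$ and summing gives

$$m_\kappa(x)=\min_{p\text{ unit tangent}}\big\{\langle\nabla_\Gamma S,p\rangle+\kappa N_x(p)\big\}.$$

By the symmetry $p\mapsto-p$, this is positive exactly when $|\langle\nabla_\Gamma S,p\rangle|<\kappa N_x(p)$ for all unit tangent $p$. By compactness, that is equivalent to $N_x$ being a norm on the tangent space and $\kappa^*(x)<\kappa$. The seminorm $N_x$ is a norm exactly when $x$ is nondegenerate.

*Part 2.* Fix a unit tangent $p$, a batch $B$, and a unit $\hat g\in Z_B$. Set $w_j=\nabla^2r_j\,p$ and $\gamma_B=\max_{j\in B}\|\Pi_Bw_j\|$. We claim that

$$\max_uQ_B(x,p;\hat g+u)\ge c\sqrt{\kappa^2-1}\,\gamma_B-C. \tag{7}$$

If $\gamma_B=0$, take $u=0$. Otherwise, let $i$ attain $\gamma_B$, and define

$$\zeta=\Pi_Bw_i/\gamma_B,\qquad b=\sum_{j\in B}\langle w_j,\zeta\rangle\nabla r_j\in Z_B.$$

The coefficient of $\nabla r_i$ in $b$ is $\gamma_B$. Uniform linear independence therefore gives $\|b\|\ge c\gamma_B$.

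Decompose $b=b_1\hat g+b_\perp$ with $b_\perp\perp\hat g$. Choose $u'=\pm b_\perp/\|b_\perp\|$, or $u'=0$ if $b_\perp=0$, so that

$$|\langle b,\hat g+u'\rangle|=|b_1|+\|b_\perp\|\ge\|b\|.$$

Since $\zeta\perp Z_B$, the vector $u=u'+\tau\zeta$ is feasible for $\tau=\pm\sqrt{\kappa^2-1}$. Moreover,

$$Q_B(x,p;\hat g+u)=Q_B(x,p;\hat g+u')+\frac{\tau}{|B|}\langle b,\hat g+u'\rangle.$$

The first term is bounded independently of $\kappa$. Choosing the favorable sign of $\tau$ proves Eq. 7.

By nondegeneracy, $\max_i\min_{B\ni i}\|\Pi_B\nabla^2r_i\,p\|$ is positive. It is continuous on the compact set of pairs $(x,p)$, so it has a positive lower bound. Every example appears in every round, and thus $\sum_aq_a\gamma_{B_a}\ge c$. Summing Eq. 7 completes the proof. ∎

### A.5 Proof of Theorem 5

Suppose the run is in the tube with $x_t\in\mathcal K$, and put $p_t=\nabla_\Gamma F(x_t)$. The displacement $x_{t+1}-x_t$ is $O(h)$. Both endpoints lie on $\Gamma$, so its normal component is $O(h^2)$. Eq. 3 gives

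$$F(x_{t+1})-F(x_t)=-h\sum_aq_aQ_{B_a}(x_t,p_t;e_a)+O\big(h(\eta+\rho)\|p_t\|+h^2\big).$$

For $\|e\|^2\le1+\kappa^2$, replacing $(\theta_a,\hat p_t)$ by $(x_t,p_t)$ changes $Q_{B_a}$ by $O(\eta\rho\|p_t\|+\delta)$.

Let $\hat g'$ be the normalized projection of $\hat g_a$ onto $Z_{B_a}(x_t)$. A rotation within $O(\eta\rho)$ of the identity takes $\hat g'$ to $\hat g_a$. It maps the feasible corrections for $\hat g'$ onto those for $\hat g_a$. Optimality in Eq. 4 therefore implies

$$Q_{B_a}(x_t,p_t;e_a)\ge\max_{u\perp\hat g',\ \|u\|\le\kappa}Q_{B_a}(x_t,p_t;\hat g'+u)-C(\eta\rho\|p_t\|+\delta).$$

The weighted sum of these maxima is at least $\mu\|p_t\|$. For small $\eta,\rho$, we conclude that

$$F(x_{t+1})\le F(x_t)-\tfrac12\mu h\|p_t\|+C_2h(\delta+h). \tag{8}$$

*Invariance.* By compactness, there is $c>0$ such that $\|\nabla_\Gamma F\|\ge c$ on $\mathcal K\cap\{F\ge F_1-c\}$. On this set, Eq. 8 makes $F$ decrease. Elsewhere in $\mathcal K$, one round increases $F$ by less than $c$. Also, $x_{t+1}$ is within $O(h)$ of $\mathcal K$ and hence belongs to $\mathcal O$. Thus $x_{t+1}\in\mathcal K$, and Lemma 2 preserves the tube.

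*Rates.* Summing Eq. 8 proves the first bound. For the second, let

$$\Delta_t=F(x_t)-F_*,\qquad \epsilon=\frac{4C_2(\delta+h)}{\mu\sqrt\alpha}.$$

If $\sqrt{\Delta_t}\ge\epsilon$, then $\Delta_{t+1}\le\Delta_t-\tfrac14\mu h\sqrt{\alpha\Delta_t}$, and therefore

$$\sqrt{\Delta_{t+1}}\le\sqrt{\Delta_t}-\tfrac18\mu h\sqrt\alpha.$$

So $\sqrt{\Delta_t}<\epsilon$ occurs within $C/h$ rounds. From such a point, $\Delta_{t+1}\le\epsilon^2+C_2h(\delta+h)$. Whenever $\Delta_t\ge\epsilon^2$, it decreases. Hence $\Delta_t\le C(\delta+h)^2$ from then on. ∎

### A.6 Proof of Theorem 6

*Part 1.* Join $x$ to $x'$ by a path in the open set $\Gamma_\kappa$. For a sufficiently small $\epsilon>0$ and every $z$ on the path, the set

$$\mathcal K_z=\{w\in\Gamma:\|w-z\|\le2\epsilon\}$$

is compact and lies in $\Gamma_\kappa$. Shrinking $\epsilon$ if needed, we also have $\|P(w)(w-z)\|\ge\|w-z\|/2$ on $\mathcal K_z$. Thus $F_z=\|\cdot-z\|^2/2$ satisfies all hypotheses of Theorem 5 on $\mathcal K_z$, with $\alpha=1/2$.

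Choose waypoints $z_0=x,\dots,z_J=x'$ on the path, with consecutive distances at most $\epsilon$. Use one value of $M$ for all the sets $\mathcal K_{z_j}$. If $\theta^0$ is in a small fixed neighborhood of $x$, Lemma 2 brings the run into the tube with $x_t\in\mathcal K_{z_0}$. This takes $O(\eta^{-1}\log(1/\rho))=O(1/h)$ rounds.

Now apply Eq. 4 with $\delta=0$ to $F_{z_0},F_{z_1},\dots$ in turn. After $C/h$ rounds with target $F_{z_j}$, Theorem 5 gives $\|x_t-z_j\|\le Ch\le\epsilon$. Hence $x_t\in\mathcal K_{z_{j+1}}$, and the next stage can begin. Keeping the last target forever gives $\|\theta^t-x'\|\le M\eta\rho+Ch$.

*Part 2.* Since $\kappa<\kappa^*(x)$, some tangent $p$ satisfies $\langle\nabla_\Gamma S(x),p\rangle>\kappa N_x(p)$. For every admissible control,

$$\langle p,V(x,v)\rangle\le-\langle\nabla_\Gamma S(x),p\rangle+\kappa N_x(p)<0.$$

Keep $p$ fixed. By continuity, $\langle p,V(w,v)\rangle\le-2c$ for some $c>0$, all $w\in\Gamma$ near $x$, and all admissible $v$.

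A run that remains in a sufficiently small ball around $x$ enters the tube within $O(1/h)$ rounds. From then on, Eq. 6 decreases $\langle p,x_t\rangle$ by at least $ch$ per round. This cannot continue for $C/h$ rounds inside the ball. ∎

### A.7 Proof of Theorem 7

For tangent $p$, we have $\langle\nabla f_i,p\rangle=0$. Therefore $\nabla r_i=\psi_i'\nabla f_i$ and $\nabla^2r_i\,p=\psi_i'\nabla^2f_i\,p$.

*Part 1.* Put $\gamma_i=\|\nabla\tilde f_i\|$. Then $\nu_i=(\nabla\tilde f_i,1)/\sqrt{1+\gamma_i^2}$, while $w=\nabla^2r_i\,p$ has zero bias coordinate. Hence

$$\langle\nu_i,w\rangle^2\le\frac{\gamma_i^2}{1+\gamma_i^2}\|w\|^2,$$

which is equivalent to $|\langle\nu_i,w\rangle|\le\gamma_i\|\Pi_iw\|$. Multiplying by $\omega_i\|\nabla r_i\|$ and summing gives

$$|\langle\nabla_\Gamma S,p\rangle|\le(\max_i\gamma_i)\,N_x(p).$$

*Part 2.* Let a dot denote differentiation along a tangent vector $p$. Suppose that each $i$ belongs to a batch $B$ for which

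$$\nabla^2f_i\,p=\sum_{j\in B}c_j\nabla f_j.$$

We must show that $p=0$. With $\tilde\xi_j=(\xi_j,1)$, the first-layer block of this identity reads

$$\dot\beta_i^1\tilde\xi_i^\top=\sum_{j\in B}c_j\beta_j^1\tilde\xi_j^\top.$$

Conditions (N3) and (N1) force $c_j=0$ for $j\ne i$. The output-bias coordinate then gives $c_i=0$. Thus $\nabla^2f_i\,p=0$ for every $i$.

The gradient blocks for $b^l$ and $W^l$ are $\beta_i^l$ and $\beta_i^l(\phi_i^{l-1})^\top$. Both have zero derivative, so $\dot\beta_i^l=0$ and $\beta_i^l(\dot\phi_i^{l-1})^\top=0$. By (N1), $\dot\phi_i^{l-1}=0$ for every $l\le\Lambda$.

Since $\sigma'>0$, we get $\dot z_i^l=0$ for $l\le\Lambda-1$. For these layers,

$$\dot W^l\phi_i^{l-1}+\dot b^l=0\qquad\text{for all }i,$$

and (N2) yields $\dot W^l=0$ and $\dot b^l=0$.

Differentiating $\beta_i^{\Lambda-1}=\sigma'(z_i^{\Lambda-1})\odot(W^\Lambda)^\top$ now gives $\dot W^\Lambda=0$. Finally, tangency gives $0=\dot f_i=\dot b^\Lambda$. Hence $p=0$.

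*Part 3.* Let $m\ge n+1$ be the width. Write hidden neuron $j$, including its bias, as $w_j$, and put

$$\varphi(w)=\big(\sigma(\langle w,\tilde\xi_i\rangle)\big)_{i\le n}\in\mathbb R^n.$$

The rank assumption implies that the image of $\varphi$ spans $\mathbb R^n$. By analyticity, the preimage of any proper subspace has measure zero.

Choose $w_1'',\dots,w_m''$ successively. Require $\varphi(w_j'')$ to avoid every subspace spanned by at most $n-1$ vectors taken from the features of $x$, the features of $x'$, and the earlier choices. Each requirement excludes only a null set.

Starting from $x$, select $n$ neurons whose features form a basis. First move every other neuron $j$ to $w_j''$; the basis keeps the rank equal to $n$. Then move the basis neurons one at a time. While one moves, the remaining $m-1\ge n$ features are original basis vectors or vectors $\varphi(w_j'')$. Any $n$ of them are independent by construction.

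The same procedure applies to $x'$. We obtain a path between the two hidden layers along which the $n\times m$ feature matrix $\Phi$ has rank $n$.

Let $f^*$ be the vector of interpolated values. Along this path, use output weights $\Phi^+f^*$ and zero output bias. At each end, join this choice to the given output layer by a line segment in the affine set of interpolating output layers. The resulting path lies in $\Gamma$, because the gradients with respect to the output weights are independent.

The output weights never vanish, since $f^*$ is not constant. Hence (N1) holds along the path, and (N2) and (N3) hold by assumption. Part 2 shows that every point of this compact path is nondegenerate. By Proposition 3(2), the path lies in $\Gamma_\kappa$ for all sufficiently large $\kappa$. ∎

## Appendix B Limitations and Discussion

**Scope.** The results concern one training phase near regular interpolating models. They assume smooth scalar residuals, full participation, and plain gradient steps. They do not cover ReLU kinks, momentum, or losses without finite minimizers. The constants and the required smallness of $\eta$ and $\rho$ are problem-dependent.

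**Budgets and targets.** The exact dynamics and sharp threshold are proved only for per-example perturbations. For larger batches, the sufficient budget may exceed the value $\kappa=1$ used by `FalOTS`, and we do not compute the limit of its class-weighted rule. The target $F$ must be supplied and must distinguish between interpolants, which a reweighted training loss does not. Our guarantees concern optimizing $F$; they make no statistical claim about how well it estimates deployment risk.
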